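# Saturation of the Gibbs-Sampled GLMB Filter in Models That Forget Their Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs implementation of the generalized labeled multi-Bernoulli (GLMB) filter draws $H$ samples per scan, discards repeats, and gives each remaining component its exact weight. This paper asks how large $H$ must be for a temporarily unlikely hypothesis to survive. We consider a fixed set of objects with ambiguous associations and dynamics that forget the past. Unless it has nearly lost an object, the filter fills up with variants of old associations, after which a hypothesis is penalized for its low weight at every scan.

We obtain sharp laws as $H\to\infty$ for a class of models with history-independent association weights, including a linear Gaussian model, when the sampler starts from the optimal assignment. If deaths are modeled, the track of a single permanent object is deleted after $\exp\Theta(\sqrt{\log H})$ scans. If they are not, initiating one further, separate track of birth probability $r\to0$ requires $\log H\sim\log^2(1/r)/(2D)$, where $D$ is its evidence per scan. In the same class, weighting samples by multiplicity makes both laws polynomial.

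## I. Introduction

A multi-object tracker must keep unlikely hypotheses until the data decide them. A new track is improbable for its first few scans, and an old one becomes improbable during a run of misdetections. The GLMB filter [2], [3] stores hypotheses as mixture components, and its truncation rule determines which of them last long enough.

Vo, Vo and Hoang [1] truncate by Gibbs sampling. Their samples serve only to select components: repeats are discarded, and each distinct component receives its exact weight. This is justified by the formula for the $L_1$ truncation error [3]. They observe that a small budget harms track initiation, and recommend tempering. Later work reduced the cost per sample [4] and redesigned the chains [5]. These analyses concern one scan. We know of no result on the budget that this algorithm needs over many scans.

A hypothesis of probability $p$ receives about $Hp$ samples. One therefore expects it to survive whenever $H$ is much larger than $1/\min_t p_t$, where $p_t$ is its probability at scan $t$. We show that, after a number of scans polylogarithmic in $H$, the relevant quantity can instead be $1/\prod_t p_t$. The reason is that old ambiguities spread each hypothesis over many components. Each of them is sampled with probability about $p_t$, and the survivors do not inherit the weight of those discarded.

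Our sharp results assume recurring near-ties between associations, association weights that do not depend on the history, and initialization at the optimal assignment. They hold with high probability as $H\to\infty$.

- For one object with survival probability $P_S<1$ and detection probability $P_D$, a well-established track is deleted by $(1+o(1))\sqrt{2\log H/D_0}$ empty scans, where $D_0=-\log(P_S(1-P_D))$. A freshly initialized filter withstands about $(\log H)/D_0$.
- If that object never leaves, and generates independent scans with enough evidence on average, its track lasts $\exp\Theta(\sqrt{\log H})$ scans.
- With $P_S=1$, an isolated new track needs a budget of only $r^{-1-o(1)}$. One unrelated established object raises this to $\exp((1+o(1))\log^2(1/r)/(2D))$, even if the birth probability is tempered.

We also treat strongly mixing non-linear models with bounded likelihood ratios. There, for $P_S=1$ and any initialization, no budget polynomial in $1/r$ suffices for initiation. Throughout, at most one birth label is offered, and components with different association histories are not merged.

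Several related effects are known. Hypotheses that differ only in old associations motivate merging in multiple hypothesis tracking [6], and histories are marginalized in [7], [8]. Renormalizing exact weights over visited states is known to be biased in Bayesian variable selection [9], and Fearnhead and Clifford [10] developed unbiased pruning for discrete particle filters. We view the log-weights as a branching walk under selection, following [11], [12]. The square root in the track lifetime parallels the tail of the area under a random walk excursion [13]. Our main technical contribution is a proof that the sampled filter becomes saturated and remains so, although it keeps losing its heaviest components at random.

Section II describes the filter and the assumptions. Section III states the results, Section IV verifies the assumptions in two examples, and Section V concludes. The longer proofs are in the Appendix.

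## II. Background

Write
$$L=\log H,\qquad Q=\exp(\log^3L),$$
where $\log^3L$ means $(\log L)^3$. Thus $Q$ exceeds every power of $L$, while $Q=H^{o(1)}$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $H\to\infty$. Constants may depend on the fixed model. The bounds are uniform over initial densities and data that satisfy the stated assumptions. The data are fixed unless declared random.

### A. Gibbs-sampled GLMB filter

A component $c$ consists of a set of labels, their association history and track densities, and a weight $w(c)$. We leave weights unnormalized. The probabilities $P_S\in(0,1]$ and $P_D\in(0,1)$ are constant.

Given measurements $z_1,\dots,z_M$, the children of $c$ are indexed by vectors $\gamma$ with one entry in $\{-1,0,\dots,M\}$ per label and no repeated positive entry. The child $\gamma$ has weight
$$w(c)\prod_i\eta_i(\gamma_i).\tag{1}$$
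The factors for death, misdetection and detection are
$$\eta_i(-1)=1-P_S,\qquad \eta_i(0)=P_S(1-P_D),\qquad \eta_i(j)=P_SP_D\frac{\langle\bar p_i,g(z_j|\cdot)\rangle}{\kappa(z_j)}.$$
Here $\bar p_i$ is the predicted track density, $g$ the likelihood, and $\kappa$ the clutter intensity. For a birth label, its birth probability replaces $P_S$.

One scan of [1, Algorithm 2] proceeds as follows.

1. Draw multinomial counts $T(c)$, with $H$ trials and probabilities proportional to $w(c)$.
2. For each $c$ with $T(c)\ge1$, take an initial vector and run $T(c)-1$ Gibbs sweeps. A sweep redraws each $\gamma_i$ in turn among its permitted values, with probabilities proportional to a possibly tempered version of $\eta_i$.
3. For each distinct vector obtained, create a child with weight (1).
4. Merge children whose labels, and the histories of those labels, agree. Add their weights.

In [1], step 4 compares track densities. The two rules coincide when distinct histories give distinct densities.

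The *demand* of $c$ is $\mathbb ET(c)=Hw(c)/\sum_{c'}w(c')$. The *share* of a set of components is its fraction of the total weight.

We use one standard concentration fact. For each of some components, specify either the event $T(c)\ge1$ or the event that a given child is sampled. Let $K$ count the events that occur. Multinomial counts are negatively associated [14], each event is increasing in its own count, and the chains are independent. Hence, conditionally on the past,
$$\operatorname{Var}K\le\mathbb EK,\qquad \Pr(|K-\mathbb EK|>H^{0.6})\le2e^{-2H^{0.2}}.\tag{2}$$

### B. Scene model

Fix $R\ge1$ *established* labels. At time 0 the filter has at most $H$ components, all using only these labels, and is otherwise arbitrary. Time 0 can therefore be any moment of a longer run. No births are offered except where stated.

A component is *intact* if its labels are exactly the established ones. The filter *holds* the established objects over a period if, throughout that period, the components containing all their labels have share at least $1/Q$. For $P_S=1$ we take all initial components to be intact, so the filter always holds them.

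For an intact $c$ and a sequence $\zeta$ of subsequent association vectors without deaths, let $W(c,\zeta)$ be the product of the factors $\eta_i$ along $\zeta$. The following conditions refer to the untruncated recursion over the scans considered.

- **A1 (bounded factors).** Each scan has at most $Q$ measurements. For established labels, the true and tempered factors lie in $[1/Q,Q]$, except that $\eta_i(-1)=0$ when $P_S=1$.
- **A2 (forgetting).** $W(c,\zeta)\le Q\,W(c',\zeta)$ for all $\zeta$ and all intact $c,c'$ at the same time.
- **A3 (history independence).** At each scan, the factors of the established labels are the same for all components. The initial vector is the heaviest child, with a fixed rule for ties. Moreover $P_S(1-P_D)>1-P_S$, so this vector contains no death.

Condition A3 implies A2. Conditions A1 and A2 permit any initialization, and permit objects to compete for measurements.

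Finally, scans $1,\dots,k$ are *$\alpha$-ambiguous* if every intact component at time 0 has, in the untruncated recursion, more than $H$ intact descendants at time $k$ whose weights are within a factor $e^\alpha$ of its heaviest one.

## III. Long-run behavior of the filter

### A. The repeated penalty

The first lemma shows that small demands multiply across scans.

**Lemma 1.** *Let $a_0,\dots,a_{n-1}$ be positive numbers.*

*(a) Let $\mathcal C_t$ be sets of components, each determined by time $t$, such that every member of $\mathcal C_{t+1}$ is a child of a member of $\mathcal C_t$. The probability that all demands in $\mathcal C_t$ are at most $a_t$ for every $t<n$, and yet $\mathcal C_n\ne\emptyset$, is at most $H\prod_ta_t$.*

*(b) From each of $n_0$ components, follow the line of children given by the initial vectors. Suppose these lines never merge and, before some stopping time, those present at time $t$ have demand at least $a_t$. Put*
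$$\nu=n_0\prod_{t:\,a_t<L^2}\frac{\min(a_t,1)}4.$$
*Except with probability $n(2/\nu+He^{-L^2})$, at least $\nu$ lines are present up to the earlier of $n$ and the stopping time.*

**Proof.** (a) The size of $\mathcal C_{t+1}$ is at most the number of samples allocated to $\mathcal C_t$. While the demand bounds hold, this has conditional mean at most $a_t|\mathcal C_t|$. Iterate and apply Markov's inequality.

(b) A line continues whenever it draws a sample. This has probability at least $1-e^{-a_t}\ge\min(a_t,1)/2$. If $a_t\ge L^2$, all lines continue except with probability $He^{-L^2}$. Otherwise the number continuing has, inductively, mean at least $2\nu$. By (2) and Chebyshev's inequality, it is at least half its mean except with probability $2/\nu$. $\square$

Survival is thus decided by comparing $L$ with the area $\sum_t\log(1/a_t)$. This matters only if the demands of individual components are small, which is what we establish next.

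### B. Saturation

Call the filtering density *$X$-flat* if each intact component has at most a fraction $e^X/H$ of the total intact weight. Every density is $L$-flat. Components with a fraction below $1/(2H)$ carry at most half of that weight, so in an $X$-flat density
$$\text{at least }\tfrac12He^{-X}\text{ intact components each have a fraction at least }1/(2H).\tag{3}$$

**Proposition 2.** *Assume A1 and A2, and let scans $1,\dots,k$ be $\alpha$-ambiguous, where $1\le k\le L^3$. W.h.p., either the filter fails to hold the established objects up to time $k$, or its density at time $k$ is $X$-flat with*
$$X=\alpha+O(\sqrt k\,\log^3L).$$
*Under A3, this improves to*
$$X=\alpha+O(\log^4L).$$

The proof is in the Appendix. Ambiguity alone forces the density to be flat at some time before $k$. The difficulty is to exclude a later collapse, in which random losses drain most of the weight and leave a few fortunate components dominant.

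### C. Track maintenance

In this subsection $R=1$ and $P_S<1$. Apart from the intact components there is at most one component, the empty one. Each empty scan multiplies the intact weights by $e^{-D_0}=P_S(1-P_D)$.

**Proposition 3.** *Assume A1. Let the density at time 0 be $X$-flat with $X\le L/2$ and intact share at least $1/Q$, and let all subsequent scans be empty. W.h.p., the first time $\tau$ at which no component contains the label satisfies*
$$\tau\le\sqrt{2L/D_0}+O(X+\log^3L).$$
*If the initial vector is the misdetection, then w.h.p. also*
$$\tau\ge\sqrt{2L/D_0}-O(X+\log^3L).$$

The last hypothesis holds under A3, and also for the all-zeros initialization of [1]. For comparison, a filter started from one intact component has demand at least $He^{-D_0t}$ at time $t$. With the same initialization it withstands $(1-\varepsilon)L/D_0$ empty scans w.h.p., for any $\varepsilon>0$.

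Runs of empty scans also occur by chance, which limits the life of a track. Suppose the object never leaves, and define at scan $t$
$$\varphi_t=\log\max_{j\ge0}\eta_1(j)-\log(2-P_S).$$

**Proposition 4.** *Assume A3. Let the scans, with their true and tempered factors, be independent and identically distributed. Suppose that $\mathbb E\varphi_1>0$, that a scan is empty with positive probability, and that w.h.p. a block of $\lfloor L^3\rfloor$ scans satisfies A1 and is $O(1)$-ambiguous. If the initial intact share is at least $1/2$, then w.h.p. the filter holds the object for the first $\lfloor L^3\rfloor$ scans, and its deletion time satisfies*
$$e^{c\sqrt L}\le\tau\le e^{C\sqrt L}$$
*for constants $c,C>0$.*

In this setting, keeping a track for $N$ scans therefore takes a budget $H=\exp\Theta(\log^2N)$.

### D. Track initiation

Now offer one birth label at scan 1, with probability $r$, and put $b=\log((1-r)/r)$. The new object lies in a separate region: no measurement has positive likelihood under both the new label and an established label. The bounds on factors in A1 refer to the established region. The sampler may replace $r$ by any value in $[r,1/2]$, and may temper the other parameters of the new label in any fixed way that preserves positive factors.

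Let $re^{\Lambda_t}$ be the largest product of the new label's factors over scans $1,\dots,t$, among sequences in which it is born and survives. Its model and measurements are fixed as $r\to0$, and we assume
$$\Lambda_t/t\to D\in(0,\infty).$$
Define $\tilde\Lambda_t$ in the same way for the *greedy* sequence, which takes the largest factor with $j\ge0$ at each scan. If the new label's factors are history-independent, then $\tilde\Lambda_t=\Lambda_t$.

A component is *augmented* if it contains the new label and all established labels. The track is *initiated* when the augmented components outweigh the intact ones. For $P_S=1$, the untruncated filter initiates it within $(1+o(1))b/D$ scans.

**Proposition 5.** *Fix $\varepsilon\in(0,1)$, let $r\to0$, and let the density at time 0 be $X$-flat.*

*(a) Assume A1, A2, $X=o(b)$ and*
$$b\le L\le(1-\varepsilon)\frac{b^2}{2D}.$$
*W.h.p., by scan $\lceil b/D\rceil$ either the filter has failed to hold the established objects, or it has discarded every augmented component without initiating the track.*

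*(b) Assume A1, A3, $P_S=1$, $\tilde\Lambda_t/t\to D$, $X=o(\sqrt L)$ and*
$$L\ge(1+\varepsilon)\frac{b^2}{2D}.$$
*W.h.p., the track is initiated within $O(L)$ scans.*

Tempering the birth probability leaves this threshold unchanged. It creates more augmented components at scan 1, but all later allocations use their exact weights.

*Remark.* If no established object is present in part (b), then $H\ge r^{-1-\varepsilon}$ suffices. The single initial component receives all $H$ samples, so w.h.p. it finds the greedy birth. That line then has demand at least a constant times $Hr$ for the $O(b)$ scans until initiation.

### E. Other truncation rules

The repeated penalty disappears if the sample counts enter the weights, as in Rao-Blackwellized particle filters [15]. Replace steps 1–3 by $H$ independent draws of the following kind. Choose a parent in proportion to its weight, and run one untempered sweep from the all-zeros vector. The probability $q(\gamma)$ of the outcome is the product of the conditionals used. Add to that child the weight
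$$\frac{\sum_cw(c)}{H}\cdot\frac{\prod_i\eta_i(\gamma_i)}{q(\gamma)}.\tag{4}$$
This is ordinary importance sampling, and it still costs one sweep per sample.

**Proposition 6.** *Use the weights (4). In the setting of Proposition 4, w.h.p. the label is kept for at least $H^c$ scans, for some $c>0$. Under A1, A3, $P_S=1$ and $\tilde\Lambda_t/t\to D$, the track of Section III-D is initiated w.h.p. as $r\to0$ whenever $H\ge r^{-1-\varepsilon}$.*

*Remark.* Keeping the $H$ heaviest children minimizes the one-scan $L_1$ truncation error [3], but can be worse for initiation than either sampler. Assume A3 and $P_S=1$. All parents have the same factors, so by induction this rule keeps $H$ heaviest components of the untruncated recursion. After $\alpha$-ambiguous scans, their weights are within a factor $e^\alpha$ of each other. If $b-\Lambda_1>\alpha$, their $H$ best intact children then outweigh every augmented child, and the birth is discarded immediately.

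## IV. Examples

In both examples the established objects remain present, and the data are generated with Poisson clutter.

### A. Linear Gaussian

Take $R=1$, with state $(p,v)$ and model
$$p_+=n_1,\qquad v_+=\tfrac12v+p+n_2,\qquad z=p+n_3,$$
where the noises are independent $\mathcal N(0,1/2)$. Let $\kappa(z)=\kappa_0\mathcal N(z;0,2)$. Start from a single Gaussian track of probability one, initialize the sampler at the optimal assignment, and let $P_S(1-P_D)>1-P_S$. The established label is not tempered.

The predicted measurement density is $\mathcal N(0,1)$ for every history, so
$$\eta_1(j)=\sqrt2\,P_SP_D\,\kappa_0^{-1}e^{-z_j^2/4},$$
and A3 holds. Every assigned measurement enters the Kalman mean of $(p,v)$ with a nonzero coefficient. Distinct histories therefore give distinct densities almost surely, and step 4 is exactly the merging rule of [1].

Over $O(L^3)$ scans, w.h.p. each scan has at most $L$ measurements, all with $z^2=O(\log L)$. This gives A1. Fix $\kappa_0$ small enough that $\mathbb E\varphi_1>0$ and that a detection in $[0,1]$ outweighs a misdetection.

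With probability at least $c/L$, a scan consists of exactly two points of $[0,1]$ within distance $1/L$. Its two best log-factors then differ by at most $1/(2L)$. W.h.p., $\lfloor L^3\rfloor$ scans include $\lceil2L\rceil$ of this kind. Since $2^{2L}>H$, they are 2-ambiguous. Propositions 2–5 now give the following, with $X=O(\log^4L)$.

- If $P_S<1$, a blackout beginning after $\lfloor L^3\rfloor$ scans deletes the track in $(1+o(1))\sqrt{2L/D_0}$ scans w.h.p. With no imposed blackout, the track lasts $\exp\Theta(\sqrt L)$ scans w.h.p.
- If $P_S=1$, offer a second copy of the model, on a separate measurement space, at any prescribed scan after $L^3+1$. The strong law of large numbers gives $\tilde\Lambda_t/t=\Lambda_t/t\to D>0$. Among budgets $H\ge1/r$, initiation has the sharp threshold
$$\log H=(1+o(1))\frac{\log^2(1/r)}{2D}.$$

### B. Non-linear

Let $R$ be any fixed number and let the clutter rate be finite and positive. Assume the strong mixing condition used for time-uniform convergence of particle filters [16], together with bounded likelihood ratios. That is, for some constant $K_0$ and density $\mu$, the transition density $f$ and the likelihood satisfy
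$$K_0^{-1}\mu(x_+)\le f(x_+|x)\le K_0\,\mu(x_+),\qquad K_0^{-1}\le\frac{g(z|x)}{\kappa(z)}\le K_0 .$$
Allow any initialization, and any tempering that changes the established factors by bounded multiples. Then A1 holds w.h.p. Comparing predicted densities gives A2, with $K_0^{2R}$ in place of $Q$.

Changing one association vector in a death-free sequence changes its weight by a bounded factor. W.h.p., $k=\lceil L^{3/2}\rceil$ scans include at least $ck$ nonempty ones. Changing the heaviest sequence at $j=\lceil3L/\log L\rceil$ of these gives at least $(ck/j)^j>H$ sequences. Proposition 2 therefore applies with
$$X=O(L/\log L).$$
For $P_S=1$, Proposition 5(a) shows that a birth offered after these scans is lost w.h.p. whenever $b\le L=o(b\log b)$. This includes $H=r^{-C}$ for every fixed $C\ge1$. For $R=1$ and $P_S<1$, w.h.p. either the filter has already failed to hold the object, or $O(L/\log L)$ empty scans delete it.

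Smoothness strengthens these bounds. Suppose the measurement space is a cube in $\mathbb R^d$, $\kappa$ is bounded below, $\log(g/\kappa)$ is Lipschitz in $z$ uniformly in $x$, and $P_D/K_0>1-P_D$. A scan consists of exactly two points within distance $\delta$ with probability at least $c\delta^d$. The heaviest sequence uses at least one of them, since a detection always outweighs a misdetection. Exchanging the two changes any log-weight by $O(\delta)$.

Hence $k=\lceil CL\delta^{-d}\rceil$ scans are $O(L\delta)$-ambiguous w.h.p., for a large constant $C$. Taking $\delta=L^{-1/(d+2)}$ gives
$$X=O\big(L^{(d+1)/(d+2)}\log^3L\big).$$
For $P_S=1$, initiation then fails w.h.p. whenever $b\le L\le b^{(d+2)/(d+1)-\varepsilon}$.

## V. Conclusions

Discarding repeats and keeping exact weights controls the error of one scan, but has a cost that accumulates over scans. Under forgetting and recurring ambiguity, a filter that holds its objects saturates. Survival of a hypothesis then depends on the area under its log-probability deficit, and no longer only on the largest deficit. For history-independent factors we determined the resulting laws of track maintenance and initiation, and showed that multiplicity weights avoid them.

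The results are asymptotic in $H$. The areas are small for moderate birth probabilities and strong detections, so there is no conflict with the experiments of [1]. We have not treated births at every scan, constant-velocity dynamics, or filters that merge different histories. The sharp threshold for the models of Section IV-B also remains open.

## VI. Appendix: Mathematical Proofs

Throughout, $H$ is large and $Y=(8R+10)\log Q=O(\log^3L)$.

**Lemma 7.** *Under A1, the following hold for an intact component of demand $y$.*

*(a) If $y\ge e^Y/(2Q^2)$, all its intact children are sampled, except with probability $e^{-L^2}$.*

*(b) If $y\ge1/(6Q^2)$, any specified child of positive weight without the new label is sampled with probability at least $e^{-Y}$. At the birth scan, any specified augmented child with the greedy birth association is sampled with probability at least $re^{-Y}$.*

**Proof.** Every permitted value of positive weight for an established coordinate has conditional probability at least $Q^{-4}$. As in [1, Proposition 4], one sweep can set these coordinates to zero and the next can set them to any valid target. At the birth scan the new coordinate is drawn independently. It equals $-1$ with probability bounded below, and equals the greedy association with probability at least $cr$.

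Any two consecutive sweeps thus end at the target with conditional probability at least $\beta=cQ^{-8R}$, or $r\beta$ for a birth. For (a), we have $T\ge y/2$ except with probability $e^{-y/8}$. Each of at most $(Q+1)^R$ children is missed with probability at most $(1-\beta)^{\lfloor(T-1)/2\rfloor}$, and $\beta y\ge cQ^8/2$. For (b), use $\Pr(T\ge3)\ge cQ^{-6}$. $\square$

**Scores and heights.** Assume A1 and A2, and fix a final time $N\le L^3$. If a birth is offered, divide all weights from that scan onward by $1-r$. Define the *score* of an intact or augmented component by
$$u(c)=\log w(c)+\log\max_\zeta W(c,\zeta),$$
where $\zeta$ runs to time $N$ and concerns only the established labels. Before merging, the intact children of an intact $c$ have scores at most $u(c)$. One of them, its *best child*, has score $u(c)$. Merging can affect an intact child only after the new label dies, and can only increase its score.

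The *mass* of a set of components is the sum of $e^{u(c)}$ over it. Let $He^{B_t}$ be the mass of the intact components at time $t$, and let $U_t$ be their largest score. The *height* of $c$ at time $t$ is $u(c)-B_t$.

Let $\vartheta$ be the first time at which the intact share is below $1/(2Q)$. By A2, an intact or augmented component of height $h$ satisfies
$$\frac{e^h}{QH}\le\frac{w(c)}{\text{total intact weight}}\le\frac{Qe^h}{H}.\tag{5}$$
Before $\vartheta$, its demand is therefore at least $e^h/(2Q^2)$. Hence Lemma 7(a) applies at heights at least $Y$, and Lemma 7(b) at heights at least $-1$.

Rank the intact components at each time by decreasing score. To form a *cohort* at time $v$, choose a time $t\le v$ and an interval of ranks at $t$. From each of these components follow either its best children, or one common death-free sequence of association vectors. The cohort consists of the lines for which every step up to $v$ was sampled. There are at most $(N+1)H^2(H+1)$ nonempty cohorts at time $v$, all determined by the past.

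By Lemma 7, (2) and a union bound, w.h.p. the following hold at every time $v<\min(\vartheta,N)$.

- **G1.** Every intact component of height at least $Y$ samples all its intact children.
- **G2.** In each cohort, the number of members that draw a sample, and the number that sample their best child, are within $H^{0.6}$ of their conditional means.

**Lemma 8.** *Suppose G1 and G2 hold. There is a constant $C_1$ such that*
$$B_s\ge B_t-C_1Y\sqrt n$$
*whenever $t\le s\le\min(\vartheta,N)$, $s-t\le n$, $n\ge1$ and $Y\sqrt n\le L/20$.*

**Proof.** Put $m=\lceil\sqrt n\rceil$. We may assume $B_s<B_t-(m+1)(Y+1)$. For $0\le l\le m+1$, let $t_l<s$ be the last time in $[t,s]$ at which $B\ge B_t-l(Y+1)$. Some $l\le m$ has $t_{l+1}-t_l\le m$.

The components of height at least $-1$ at time $t_l$ carry more than half the intact mass. Along best children their heights stay at least $-1$ up to time $s$, and are at least $Y$ after $t_{l+1}$. If those of height at least $Y$ at $t_l$ already carry a quarter of the mass, G1 gives $B_s\ge B_{t_l}-\log4$.

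Otherwise there are at least $He^{-Y}/4$ components of height at least $-1$. Apply Lemma 7(b) and G2 to their cohort for at most $m+1$ steps, and G1 afterwards. The number of lines reaching time $s$ is at least
$$\tfrac14He^{-(m+2)Y}-(m+1)H^{0.6}\ge\tfrac18He^{-(m+2)Y},$$
because $(m+2)Y\le L/5$. Each has score at least $B_{t_l}-1$. In both cases $B_s\ge B_{t_l}-(m+2)Y-4$, and $B_{t_l}\ge B_t-m(Y+1)$. $\square$

**Proof of Proposition 2.** Take $N=k$. Suppose that G1 and G2 hold and that the filter holds the objects, so $\vartheta>k$. There are no births, so $U_t$ is nonincreasing. By (5), it suffices to bound $U_k-B_k$.

First, some time $t_*<k$ satisfies
$$B_{t_*}\ge U_0-\alpha-Y\ge U_k-\alpha-Y.\tag{6}$$
Indeed, the top-scoring component at time 0 has more than $H$ potential descendants of score at least $U_0-\alpha$, and all their ancestors have at least that score. If (6) failed at every time, G1 would retain them all, which is impossible.

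Lemma 8 and (6) give the first claim when $Y\sqrt k\le L/20$. Otherwise that claim is trivial, since every density is $L$-flat.

Now assume A3. Each death-free vector lowers the score of every intact parent by the same amount, its *gap*, which lies in $[0,Y]$. We take the best child to be the one given by the initial vector. It is then sampled exactly when its parent draws a sample.

*Step 1: levels.* Put
$$\Delta=(2C_1+4)Y,\qquad\lambda_l=U_k-\alpha-Y-l\Delta.$$
If $B_k\ge\lambda_2$ there is nothing to prove. Otherwise let $J\ge2$ be the largest integer with $B_k<\lambda_J$. We show that $J=O(\log L)$.

For $0\le l\le J$, let $t_l<k$ be the last time with $B\ge\lambda_l$, which exists by (6). Lemma 8 with $n=1$ shows that the $t_l$ increase strictly, and that $B_v\le\lambda_l+C_1Y$ for $v\ge t_l$. Hence, by G1,
$$\text{from time }t_l\text{ on, a component of score at least }\lambda_l+\Delta/2-1\text{ samples all its intact children.}\tag{7}$$

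For $l<J$, let $I_l$ be the block of scans $t_l+1,\dots,t_{l+1}$. Let $V_l(a)$ count the death-free sequences on $I_l$ with total gap at most $a$. Set
$$F_l=\log V_l(\Delta/2)+\Delta/2,\qquad G_l=\sum_{l<i<J}F_i.$$
Let $m_l$ be the mass, at time $t_{l+1}$, of the intact components with score at least $\lambda_l-1$.

*Step 2: an upper bound on $m_l$.* From any component counted in $m_l$, spend a gap of at most $\Delta/2$ in each of $I_{l+1},\dots,I_{J-1}$, and follow best children after $t_J$. During $I_i$ the score is at least
$$\lambda_l-1-(i-l)\Delta/2\ge\lambda_i+\Delta/2-1,$$
and after $t_J$ it is at least $\lambda_J+\Delta-1$. By (7), all these descendants are present at time $k$. Thus
$$He^{\lambda_J}>m_l\prod_{l<i<J}V_i(\Delta/2)e^{-\Delta/2},$$
which gives
$$m_l\le He^{\lambda_l-G_l}.\tag{8}$$

*Step 3: a lower bound on $m_l$.* We claim that
$$m_l\ge He^{\lambda_l-20F_l}\qquad\text{if }20F_l\le L/4.\tag{9}$$
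Write $t=t_l$ and $t'=t_{l+1}$, and drop the index from $\lambda_l$, $F_l$ and $V_l$. Note that $e^\Delta\le e^{2F}$, and that $e^F$ exceeds every constant multiple of $L$.

A sequence of total gap at most $3\Delta$ can be cut into at most 12 consecutive pieces of gap at most $\Delta/2$. To do so, cut whenever the current piece reaches $\Delta/4$, up to 11 times. Pad each piece with best vectors to the whole of $I_l$. The padded pieces determine the sequence, so
$$V(3\Delta)\le e^{12F}.\tag{10}$$

The intact mass at $t$ is at least $He^\lambda$. If scores of at least $\lambda+\Delta$ contribute $He^\lambda/4$ or more, then (7) gives (9). Scores below $\lambda-1$ contribute at most $He^{\lambda-1}$. We may therefore assume that the number $\rho_0$ of intact components at $t$ with score at least $\lambda-1$ satisfies
$$\rho_0\ge He^{-\Delta}/4\ge He^{-3F}.$$

Similarly, the intact mass at $t'$ is at least $He^{\lambda-\Delta}$. Either $m_l\ge He^{\lambda-\Delta}/4$, which gives (9), or at least $He^{-3F}$ intact components at $t'$ have scores in $[\lambda-\Delta-1,\lambda-1)$. Call these components *low*. There are two cases.

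*Case 1: at least half of the low components have an ancestor of score at least $\lambda+\Delta$ at some time in $[t,t']$.* For each, take the last such ancestor. Its score is below $\lambda+\Delta+Y$, so the sequence from it to the low component has gap at most $3\Delta$. By (7), the best descendant of this ancestor is present at $t'$ and is counted in $m_l$. That descendant and the padded sequence together determine the low component. By (10), $m_l$ counts at least $He^{-15F}/2$ components, which gives (9).

*Case 2: at least half have no such ancestor.* Each of these descends from time $t$ along a sequence of gap at most $3\Delta$. Partition the ranks at $t$ into at most $2L$ intervals of the form $[\rho,2\rho)$. By (10), some cohort, defined by one such interval and one sequence, has at least $He^{-16F}$ members at $t'$.

Let $u_\rho$ be the score of rank $\rho$ at time $t$. Let $s_v$ be the probability that an intact component of score $u_\rho$ would draw a sample at time $v$, with its normalized weight capped at one. Put $S=\prod_{v=t}^{t'-1}s_v$. All members of the cohort have scores at most $u_\rho$. Iterating G2 gives
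$$He^{-16F}\le\rho S+L^3H^{0.6},$$
so $\rho S\ge He^{-16F}/2$.

Now follow best children from the top $\rho'=\min(\rho,\rho_0)\ge\rho e^{-3F}$ components at time $t$. Their scores remain at least $u_\rho$ and at least $\lambda-1$. By G2, the number of these lines present at $t'$ is at least
$$\rho'S-L^3H^{0.6}\ge He^{-19F}/4.$$
All are counted in $m_l$, and (9) follows.

*Step 4: counting the levels.* Comparing (8) and (9),
$$20F_l\ge\min(G_l,L/4)\qquad(0\le l<J).$$
We have $G_{J-2}\ge1$ and $G_{l-1}=G_l+F_l$. As $l$ decreases, $G_l$ therefore grows by a factor of at least $21/20$ until it reaches $L/4$, and by at least $L/80$ per step afterwards.

On the other hand, the top-scoring component at time $k$ has an ancestor at $t_1$ of score at least $U_k\ge\lambda_0$. Thus $m_0\ge e^{\lambda_0}$, and (8) gives $G_0\le L$. It follows that $J=O(\log L)$, and
$$U_k-B_k\le\alpha+Y+(J+1)\Delta=\alpha+O(\log^4L).\qquad\square$$

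**Proof of Proposition 3.** Normalize the total weight to one at time 0. It cannot increase during an empty scan. By (3), at least $He^{-X}/2$ intact components have demand at least $1/(2Q)$.

For the upper bound, apply Lemma 7(b) and (2) to their death children. W.h.p. the empty component has weight at least $e^{-X-2Y}$ at time 1. Its demand stays at least $\sqrt He^{-2Y}$, so w.h.p. it is retained for $O(L)$ scans. Each intact component at time $t\ge1$ then has demand at most $e^{2X+2Y-D_0t}$.

Start Lemma 1(a) at time $t_0=\lceil(2X+2Y)/D_0\rceil$. The probability of an intact component at time $t_0+n+1$ is at most
$$He^{-D_0n(n+1)/2}+o(1).$$
This tends to zero for $n=\lceil\sqrt{2L/D_0}\rceil$.

For the lower bound, apply Lemma 1(b) to the same initial components, with $a_t=e^{-D_0t}/(2Q)$. Over $n$ scans,
$$\log\nu\ge L-X-1-D_0n^2/2-nY.$$
Take $n=\lfloor\sqrt{2L/D_0}-C(X+Y)\rfloor$ with a large constant $C$. If $n>0$ then $\log\nu\ge\sqrt L$, so the label survives w.h.p. If $n\le0$ there is nothing to prove. $\square$

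**Proof of Proposition 4.** The variable $\varphi_1$ is bounded below and has positive mean. Hence there are $\delta>0$ and $\theta\in(0,1)$ with $\mathbb Ee^{-\theta(\varphi_1-\delta)}\le1$. Put $\Phi=3\theta^{-1}\log N$. By Markov's inequality and a union bound, except with probability $1/N$,
$$\varphi_{t+1}+\dots+\varphi_s\ge\delta(s-t)-\Phi\qquad(0\le t\le s\le N).\tag{11}$$

Let $\sigma_t$ be the intact share, $\Omega_t$ the total weight, and $E_t$ the weight of the empty component. Then
$$E_{v+1}\le E_v+(1-P_S)(\Omega_v-E_v).$$
If $\sigma_v<1/2$ for $t<v\le s$, this gives $\Omega_s\le2E_s\le2\Omega_t(2-P_S)^{s-t}$. Consequently, if an intact component has demand $y$ at time $t$, its best descendant at time $s$, if present, has demand at least
$$\tfrac12y\exp(\varphi_{t+1}+\dots+\varphi_s).\tag{12}$$

*Lower bound.* Let $L\le N\le e^{c\sqrt L}$ with $c$ small, and condition on data satisfying (11). We claim that w.h.p. $\sigma_s\ge e^{-O(\Phi^2)}$ for all $s\le N$.

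Consider a time $t$ with $\sigma_t\ge1/2$, and the following stretch on which the share is below $1/2$. At time $t$, the intact components of demand at least $1/4$ have total demand at least $H/4$. Suppose those of demand at least $2L^2e^\Phi$ account for $H/8$ of it. By (12) their best descendants all survive the stretch, except with probability $NHe^{-L^2}$, and keep the share at least $e^{-\Phi}/16$.

Otherwise, at least $He^{-\Phi}/(16L^2)$ intact components have demand at least $1/4$. Apply Lemma 1(b) from time $t$, with $a_j=e^{\delta j-\Phi}/8$. Only $O(\Phi)$ of these numbers are below $L^2$, and each costs a factor $e^{-O(\Phi)}$. Thus $\nu=He^{-O(\Phi^2)}\ge\sqrt H$ lines survive the stretch, each with demand at least $e^{-\Phi}/8$. A union bound over $t$ proves the claim.

Taking $N=\lfloor e^{c\sqrt L}\rfloor$ gives the lower bound on $\tau$. Taking $N=\lfloor L^3\rfloor$ gives a share of at least $e^{-O(\log^2L)}\ge1/Q$, so the filter holds the object over that period.

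*Upper bound.* It suffices to show that, from any state, the label is deleted within $2L^3$ scans with probability at least $e^{-O(\sqrt L)}$. Repeating over successive blocks then gives the result. There are three cases.

If the share is at least $1/2$, the preceding claim and Proposition 2 show that w.h.p., after $\lfloor L^3\rfloor$ scans, the density is $O(\log^4L)$-flat with share at least $1/Q$. The next $\lceil C\sqrt L\rceil$ scans are empty with probability $e^{-O(\sqrt L)}$, and Proposition 3 applies.

If the share is below $1/2$ and all intact demands are below $L^2$, again let the next $\lceil C\sqrt L\rceil$ scans be empty. W.h.p. the empty component is retained, so the intact demands after $t$ scans are at most $2L^2e^{-D_0t}$. Lemma 1(a) gives deletion w.h.p.

Finally, suppose the share is below $1/2$ and some intact demand is at least $L^2$. With probability bounded below, the partial sums of $\varphi$ stay nonnegative and exceed $L$ within $L^2$ scans. By (12), w.h.p. the best line of this component survives for as long as the share stays below $1/2$ in that period. No demand exceeds $H$, so the share reaches $1/2$ and the first case applies. $\square$

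**Proof of Proposition 5.** (a) Put $\delta=\sqrt{\varepsilon/2}$, $n=\lfloor(1-\delta)b/D\rfloor$ and $N=n+1$. Suppose that G1 and G2 hold and that the filter holds the established objects.

An augmented component at time $t$ has score at most $U_0-b+\Lambda_t$. By (5), $U_0-B_0\le X+\log Q$. Since $n=O(L)$, Lemma 8 applies. For $1\le t\le\min(n,\vartheta)$, it shows that each augmented component has at most $a_t/H$ times the total intact weight, where
$$\log a_t=X+2\log Q+C_1Y\sqrt n-b+\Lambda_t=-b+Dt+o(b)$$
uniformly in $t$. In particular $a_t\le1/2$.

The augmented weight is therefore at most half the intact weight, and the intact share is at least $2/(3Q)$. Hence $\vartheta>n$, no initiation occurs by time $n$, and all augmented demands at time $t\le n$ are at most $a_t$. Lemma 1(a) bounds the probability of these demand bounds holding, with an augmented component present at time $n+1$, by
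$$H\prod_{t=1}^na_t=\exp\Big(L-(1-\delta^2+o(1))\frac{b^2}{2D}\Big)\to0.$$

(b) Normalize the total weight to one at time 0. At each scan, divide all weights by the best product of established factors, and at scan 1 also by $1-r$. Every intact weight then stays at most $e^X/H$, so before initiation the total weight is at most $2e^X$.

By (3), Lemma 7(b) and (2), w.h.p. at least $n_0=Hre^{-X-Y}/4=H^{1-o(1)}$ components of weight at least $1/(2H)$ sample the child that combines the best established vector with the greedy birth. Afterwards their initial vectors follow the best established vectors and the greedy sequence. Before initiation, these lines have demand at least
$$a_t=\tfrac14e^{\tilde\Lambda_t-b-X}.$$
Put $b'=b+X+2\log L+3$. In Lemma 1(b),
$$\log(n_0/\nu)\le\sum_t(b'-\tilde\Lambda_t)^+=(1+o(1))\frac{b'^2}{2D}\le\frac{(1+o(1))L}{1+\varepsilon}.$$
Thus $\nu\ge H^{c}$ for some $c>0$, and w.h.p. some line survives until initiation or for $O(L)$ scans. After $O(L)$ scans we have $a_t>H$, which no demand can attain. Initiation must therefore have occurred. $\square$

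**Proof of Proposition 6.** For the first claim, put $A=\sum_{j\ge0}\eta_1(j)$ and $S=A+1-P_S$, so that $A/S\ge1/2$. Given the intact share $\sigma$, the draws that continue the object, kill it, or select the empty parent have expected counts $H\sigma A/S$, $H\sigma(1-P_S)/S$ and $H(1-\sigma)$. Their weights per draw are in the ratio $S:S:1$.

By Hoeffding's inequality, w.h.p. these counts are within $H^{0.6}$ of their means for $H$ scans. While $\sigma\ge H^{-1/4}$, this gives
$$\frac{1-\sigma_+}{\sigma_+}\le(1+o(1))\frac{(1-\sigma)/\sigma+1-P_S}{A}+o(1).$$
Hence $\chi=\max(1,(1-\sigma)/\sigma)$ satisfies $\chi_t\le\max(1,\chi_{t-1}e^{\delta-\varphi_t})$, with $\delta$ as in (11). Apply (11) with $N=\lceil H^c\rceil$, where $c$ is small enough that $\Phi\le L/5$. By induction $\chi_t\le e^\Phi$, so $\sigma_t\ge H^{-1/4}$ throughout.

For the second claim, consider a class of parents of share $\sigma$ with common factors, and a set of association vectors, each with $q(\gamma)\ge q_0$. The total weight (4) assigned to these children is a sum of $H$ independent terms. Its mean is their exact weight, and its relative variance is at most $1/(H\sigma q_0)$.

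Apply this to the intact components, and to the augmented components that follow the greedy sequence. Both classes receive the same summed factor from the established labels. As long as the ratio of their weights is within a factor two of $e^{\tilde\Lambda_t-b}$ and initiation has not occurred, we have $\sigma q_0\ge re^{-O(Y)}$, including at the birth scan. Since $H\ge r^{-1-\varepsilon}$, the relative variance is at most $H^{-c}$ for some $c>0$.

By Chebyshev's inequality, w.h.p. all relative errors over $O(b)$ scans are at most $H^{-c/3}$, so the factor-two bound persists. Initiation occurs by the time $\tilde\Lambda_t\ge b+1$. $\square$
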